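# Neither Smoothing nor Pinning: Well-Conditioned Targets Whose Scores Need Exponentially Large Networks under Every Linear Noising Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler adds noise to a target distribution and reverses the noise with a neural approximation of the score. Existing guarantees convert a network for the target density into a network for the score, at a cost that is typically exponential in the dimension $d$. One may hope to avoid this cost by assuming a log-Sobolev inequality, or by choosing a better noising process. We show that the two together do not suffice, assuming an exponentially secure local pseudorandom generator. We construct a target whose energy has a constant-depth network of size $O(d)$, and whose smoothness and log-Sobolev constants do not depend on $d$. Langevin dynamics therefore samples it efficiently. Yet under every linear Gaussian noising schedule, even an anisotropic one designed for this target, all samplers with networks of size $e^{cd}$ have error $\Omega(d)$ in both the score-matching and the stochastic control objective. The same target defeats autoregressive models in every orthonormal basis.

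## 1 Introduction

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and consider a target

$$\pi(u)=f(u)\,\gamma(u),$$

where $f$ is cheap to evaluate. Diffusion samplers (Zhang and Chen, 2022; Vargas et al., 2023) and diffusion generative models (Song et al., 2021) represent $\pi$ through the scores of its noised versions. Before asking whether these scores can be learned, one must ask whether a network of reasonable size can express them.

Tzen and Raginsky (2019) gave a positive answer for the Föllmer drift, which reverses pinned Brownian motion (PBM). Reu et al. (2024) treated the Ornstein–Uhlenbeck (OU) process. They used a log-Sobolev inequality to control the mixing error, and argued that smoothing with OU should need fewer parameters than pinning. In both works the network size is polynomial in the Lipschitz constants of $f$ and $\nabla f$ and in $1/\inf f$. These quantities are usually exponential in $d$, even for product measures.

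This leaves two questions. If $\pi$ is smooth and log-Sobolev, so that Langevin dynamics is efficient, does a small network for the density yield a small network for the score? If it does not for one noising process, can a better process be chosen? Under a cryptographic assumption, one target answers both questions negatively.

Our contributions are the following.

- We construct a target with a linear-size energy network and dimension-free smoothness and log-Sobolev constants (Section 3.2).
- We prove that it needs score networks of size $e^{\Omega(d)}$ under all linear noising schedules at once (Theorem 3.1). Depth is unrestricted, and the weights may be chosen with unlimited data and computation.
- We deduce that autoregressive models of size $e^{cd}$, in any orthonormal basis, generate laws that are nearly singular to this target (Corollary 3.3).
- Our main tool is an unconditional bound on what a linear Gaussian observation reveals about certain functions of the magnitudes $|u_j|$ (Lemma 3.5).

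The closest earlier result is due to Montanari and Vu (2025), who develop an observation of Koehler and Vuong (2024). Assuming an information–computation gap, they exhibit easily sampled distributions with intractable denoisers, and near-optimal efficient drifts that sample incorrectly. Their noise is isotropic, and their main example has finite support. Ghio et al. (2024) use statistical physics to predict regimes in which Langevin dynamics succeeds while diffusion and autoregressive samplers fail. Lin et al. (2021) separate autoregressive from energy-based sequence models for a fixed ordering.

Other lower bounds concern different tasks or architectures. Song (2024) proves hardness of estimating scores from samples, and Dogariu and Bruna (2026) prove width lower bounds for two-layer score networks.

On the positive side, Baliga (2026) assumes a bounded Hessian and a uniform bound on all posterior covariances. Polynomials of degree $O(\sqrt d)$, with $e^{O(\sqrt d\ln d)}$ coefficients, then attain constant integrated score error. Theorem 3.1 shows that a log-Sobolev inequality cannot replace that covariance condition, even for deep networks. To our knowledge, no earlier lower bound for general networks applies to well-conditioned targets, or to all linear noising processes at once.

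## 2 Background: Linear Noising and Stochastic Control

### 2.1 Reference process and value function

We use a matrix-valued form of the Föllmer process, familiar from stochastic localization and the Polchinski flow (Chen and Eldan, 2022; Bauerschmidt et al., 2024).

A **schedule** is a nondecreasing path of symmetric matrices $(C_r)_{0\le r\le d}$ with

$$C_0=0,\qquad C_d=I,\qquad \operatorname{tr}C_r=r.$$

Such a path is Lipschitz. We fix a version of its derivative with $\dot C_r\succeq0$ and $\operatorname{tr}\dot C_r=1$. The **variation** of the schedule is the total variation of $r\mapsto\dot C_r$ in operator norm.

Let $P^{\rm ref}$ be the law of $X_r=\int_0^r\dot C_q^{1/2}\,dW_q$, with natural filtration $(\mathcal F_r)$. Write $u=X_d$, and define

$$dP=f(u)\,dP^{\rm ref},\qquad \phi_r(x)=\mathbb E_{Z\sim\gamma}f\big(x+(I-C_r)^{1/2}Z\big),\qquad v_r=\nabla\ln\phi_r.$$

Our target will have bounded $\ln f$ and $\nabla\ln f$. Under $P$ we then have $u\sim\pi$ and

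$$dX_r=\dot C_r\,v_r(X_r)\,dr+\dot C_r^{1/2}\,dW_r,\qquad v_r(X_r)=\mathbb E_P[\nabla\ln f(u)\mid\mathcal F_r].\tag{1}$$

### 2.2 Learning the drift

Write $|y|_A^2=y^\top Ay$. The excess score-matching loss of a measurable family $(\hat v_r)$ is

$$\mathcal L(\hat v)=\frac12\int_0^d\mathbb E_P\,|\hat v_r(X_r)-v_r(X_r)|^2_{\dot C_r}\,dr.\tag{2}$$

A **network of size $S$** has at most $S$ nodes and edges, arbitrary depth, and real weights of magnitude at most $2^S$. Its activations come from a fixed finite set of Lipschitz, polynomial-time computable functions that includes ReLU. We allow a different network at each time.

A **sampler of size $S$** replaces $v_r$ in (1) by a control $\hat v$ that is updated at no more than $S$ fixed times. Each update is computed by a network of size $S$ from the states at the update times so far. If $Q$ is the sampler's path law, then $\mathrm{KL}(P\|Q)$ is the loss (2) of this control. The reverse divergence

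$$\mathrm{KL}(Q\|P)=\mathbb E_Q\Big[\frac12\int_0^d|\hat v|^2_{\dot C_r}\,dr-\ln f(X_d)\Big]$$

is the stochastic control objective used to train diffusion samplers.

### 2.3 OU, pinned Brownian motion and general linear processes

Consider a forward process $dx_t=F_tx_t\,dt+\Sigma_t\,dB_t$ with continuous matrix coefficients. It starts from $u$, possibly augmented by independent standard Gaussians. This class includes anisotropic, momentum-based and learned linear processes (Singhal et al., 2023).

The state $x_t$ equals $M_tu$ plus independent Gaussian noise, for some matrix $M_t$. Let $\Gamma_t$ be its covariance when $u\sim\gamma$, and set

$$X=M_t^\top\Gamma_t^{-1}x_t,\qquad C=M_t^\top\Gamma_t^{-1}M_t,\qquad E_t=\Sigma_t^\top\Gamma_t^{-1}M_t.$$

For $u\sim\gamma$, the law of $u$ given $x_t$ is $\mathcal N(X,I-C)$. Differentiation gives $dC/dt=-E_t^\top E_t$. Hence, with $r=\operatorname{tr}C$, the score for the target $\pi$ is

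$$\nabla\ln p_t(x_t)=-\Gamma_t^{-1}x_t+\Gamma_t^{-1}M_t\,v_r(X).\tag{3}$$

Replace $v_r$ by $\hat v_r$ in (3) to obtain a score model $\hat s$. The usual loss $\frac12\int\mathbb E|\Sigma_t^\top(\hat s-\nabla\ln p_t)|^2dt$ then becomes (2).

Any other score network reduces to this form by adding linear layers, which we count as part of the network. Indeed, $x_t$ is a linear function of $X$ plus a Gaussian vector independent of $(X,u)$. Freeze that vector at a value no worse than average, and apply $E_t^{+}\Sigma_t^\top$ to $\hat s+\Gamma_t^{-1}x_t$, where $E_t^+$ is the pseudoinverse. Neither step increases the loss.

If noising stops at a time $T$ with $C\ne0$, complete the schedule linearly and use zero control on the added part. This adds exactly the prior mismatch $\mathrm{KL}(p_T\|\mathcal N(0,\Gamma_T))$.

For OU we have $C=e^{-2t}I$ and $X=e^{-t}x_t$. For PBM on $[0,1]$ we have $C=(1-t)I$ and $X=x_t$. Both give $C_r=(r/d)I$, which has variation zero. This is the known equivalence of scalar schedules (Kingma et al., 2021). Genuinely different choices arise only with matrix-valued schedules.

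## 3 Expressiveness and Regularity Results

We assume a pseudorandom generator that doubles its input length, has exponential security, and computes each output bit from a constant number of input bits. Assumption A.1 states this precisely.

**Theorem 3.1.** *Under Assumption A.1, there are constants $K,c>0$ and $w\in\mathbb N$ such that, for every sufficiently large multiple $d$ of $w$, some smooth density $\pi=f\gamma$ on $\mathbb R^d$ has the following properties.*

1. *The function $\ln f$ is computed exactly in constant depth by $O(d)$ gates. Each gate is a sum, a product or one of three fixed smooth functions of one variable. Moreover,*
$$|\ln f|\le d,\qquad |\nabla\ln f|\le K\sqrt d,\qquad \|\nabla^2\ln\pi\|_{\rm op}\le K,$$
*and $\operatorname{Ent}_\pi(g^2)\le2K\,\mathbb E_\pi|\nabla g|^2$ for all smooth $g$.*

2. *For every schedule of variation at most $e^{cd}$, and all networks $(\hat v_r)$ of size at most $e^{cd}$,*
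$$\mathcal L(\hat v)\ge cd.$$

3. *For every schedule and every sampler of size at most $e^{cd}$,*
$$\mathrm{TV}(P,Q)\ge1-e^{-cd},\qquad \mathrm{KL}(P\|Q)\ge cd,\qquad \mathrm{KL}(Q\|P)\ge cd.$$

*The lower bounds already hold on the noisy half $r\le d/2$ of the schedule.*

Zero control has loss $\mathrm{KL}(\pi\|\gamma)\le d$. Thus networks of size $e^{cd}$ improve on zero control by at most a constant factor, and early stopping does not help. In contrast, the unadjusted Langevin algorithm reaches KL error $\delta$ on this target in $\tilde O(d/\delta)$ steps (Vempala and Wibisono, 2019), each of cost $O(d)$.

After decreasing $c$, we obtain two consequences for the same target.

**Corollary 3.2.** *There is an OU time $t$, in a compact subinterval of $(0,\infty)$ independent of $d$, at which every network $\hat s$ of size at most $e^{cd}$ satisfies*

$$\mathbb E_{p_t}|\hat s-\nabla\ln p_t|^2\ge cd.$$

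*The same holds for PBM at time $1-e^{-2t}$.*

**Corollary 3.3.** *Let $\nu$ be an autoregressive model in any ordered orthonormal basis. Suppose Boolean circuits of size $e^{cd}$ evaluate its conditional log-densities to accuracy $1/(2d)$, from binary approximations of any argument of norm at most $d$. Then $\mathrm{TV}(\pi,\nu)\ge1-e^{-cd}$.*

### 3.1 Prior work: Monte Carlo approximation of the semigroup

Tzen and Raginsky (2019) and Reu et al. (2024) replace the expectation defining $\phi_r$ by an average over fixed Gaussian points. For our target, the Lipschitz constants of $f$ and $\nabla f$, and the quantity $1/\inf f$, are all $e^{O(d)}$. Their construction therefore uses $e^{O(d)}$ points. By Theorem 3.1, a polynomial dependence on these quantities is unavoidable, even under a log-Sobolev inequality.

For isotropic noise alone, a natural hard target stores a seed in some coordinates and its pseudorandom expansion in the others. An anisotropic schedule defeats this target by revealing the seed first. We therefore store both in the *same* coordinates: the magnitudes encode the seed, and the signs carry its expansion.

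The encoding uses inner products modulo two. This device comes from randomness extraction and leakage-resilient storage (Chor and Goldreich, 1988; Davì et al., 2010).

### 3.2 The target

Appendix A fixes constants $a,\varepsilon,M,w,\Delta$ and sets

$$d=wn,\qquad R=Mn\le d/2.$$

It also supplies a generator $G:\{\pm1\}^n\to\{\pm1\}^d$. Each output of $G$ depends on at most $\Delta$ inputs, and each input affects at most $\Delta$ outputs. We extend $G$ multilinearly to $[-1,1]^n$.

Let $q_0$ be the median of $|Z|$ for a standard normal $Z$, and put $b(t)=\mathbf 1\{|t|>q_0\}$. Split the coordinates into $n$ blocks, each consisting of $w/2$ ordered pairs $(i,i')$. Define

$$s_k(u)=\prod_{(i,i')\text{ in block }k}\big(1-2b(u_i)b(u_{i'})\big),\qquad g_z(u)=\prod_{j=1}^d\Big(1+\frac16z_j\sin u_j\Big).$$

Choose a smooth even function $\tilde b:\mathbb R\to[0,1]$ that equals $b$ outside a bounded set of Gaussian measure at most $\varepsilon2^{-\Delta}/w$. Let $\tilde s$ be defined like $s$, with $\tilde b$ in place of $b$. The target and its unsmoothed version are given by

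$$f(u)=g_{G(\tilde s(u))}(u),\qquad f^\sharp(u)=g_{G(s(u))}(u).\tag{4}$$

**Lemma 3.4 (Regularity).** *The functions $f\gamma$, $f^\sharp\gamma$ and $g_z\gamma$, for $z\in\{\pm1\}^d$, are probability densities. Under each of them, the magnitudes $|u_j|$ are independent half-normal variables. The density $\pi=f\gamma$ satisfies part 1 of Theorem 3.1.*

### 3.3 What a linear observation reveals

Fix any schedule. Define

$$dP_z=g_z(u)\,dP^{\rm ref},\qquad \bar P=2^{-n}\sum_{\sigma\in\{\pm1\}^n}P_{G(\sigma)}.$$

Under $\bar P$, the signs are biased by a seed that is unrelated to the magnitudes. We show that this change has only a small effect, at the exponential scale, up to time $R$. For $T\subseteq[n]$, write $\chi_T(\sigma)=\prod_{k\in T}\sigma_k$.

**Lemma 3.5 (Leakage).** *For every $z\in\{\pm1\}^d$ and $T\subseteq[n]$,*

$$\big\|\mathbb E_{P_z}[\chi_T(s(u))\mid\mathcal F_R]\big\|_{L^2(P_z)}\le2^R\,(7/8)^{w|T|/4}.$$

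The bound depends on the schedule only through $\operatorname{tr}C_R=R$. In particular, it allows some directions to be observed without noise.

**Proposition 3.6.** *Every $A\in\mathcal F_R$ satisfies $P(A)\le e^{3\varepsilon n/2}\,\bar P(A)^{1/4}$.*

By time $R$, however, the signs have already made the process statistically far from the reference.

**Lemma 3.7 (Separation).** *There is a Borel set $B\subseteq\mathbb R^d$ such that*

$$P^{\rm ref}(X_R\in B)\le e^{-3n},\qquad \bar P(X_R\notin B)=O(e^{(\varepsilon-a)n}).$$

### 3.4 Score approximation lower bounds

A model close to $P$ must have a large likelihood ratio against $P^{\rm ref}$. If that ratio is computable, it distinguishes the generator from uniform bits. Song (2024) also converts accurate scores into a test against the Gaussian.

**Definition 3.8.** A path law $Q\ll P^{\rm ref}$ is *$S$-tractable* if its log-likelihood ratio $H$ on $\mathcal F_R$ has two properties.

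- It depends only on the states at no more than $S$ fixed times.
- For some $p\le S$, a Boolean circuit of size $S$ computes it to within $1$ from any $2^{-p}$-accurate binary approximations of these states, whenever they have norm at most $d$.

**Proposition 3.9.** *There is $c_1>0$ such that, for all large $n$, every schedule and every $e^{c_1d}$-tractable $Q$, some event $E\in\mathcal F_R$ satisfies*

$$Q(E)\le e^{-2n},\qquad P(E^c)\le e^{-an/8}.$$

Appendix B proves Lemma 3.4. Appendix C proves the results of Section 3.3. Appendix D proves Proposition 3.9, the theorem and its corollaries.

## 4 Conclusion

A small energy network and fast Langevin mixing do not imply a small score network, and no linear noising schedule repairs this in general. The obstruction lies in representation, so more data or better optimization cannot remove it.

The result has four limits. It is conditional on Assumption A.1. Its constants are independent of $d$, but large. For diffusions it concerns scores and path laws, so a drift unrelated to time reversal, such as the Langevin drift, may still have the right terminal law. Finally, it does not cover nonlinear noising or schedules that adapt to the current sample. Nonlinearity does help for our target: one can draw the magnitudes first, after which the signs are independent.

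## Appendix A: Assumptions

Let $U_m$ be uniform on $\{\pm1\}^m$.

**Assumption A.1.** There are constants $a\in(0,1]$ and $\ell$, and for all large $n$ maps $G_n:\{\pm1\}^n\to\{\pm1\}^{2n}$, with the following properties. Each output bit depends on at most $\ell$ input bits. Every Boolean circuit $D$ of size at most $e^{an}$ satisfies

$$\big|\Pr[D(G_n(U_n))=1]-\Pr[D(U_{2n})=1]\big|\le e^{-an}.$$

Local generators with linear stretch were studied by Applebaum et al. (2008), and the functions of Goldreich (2000) provide candidates. Applebaum (2017) derives the exponentially secure version from any exponentially hard, almost regular, local one-way function.

**Constants.** By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), there is an absolute $c_0>0$ such that every $0\preceq C\preceq I$ satisfies

$$\Pr\big[U_d^\top CU_d<\tfrac12\operatorname{tr}C\big]\le2e^{-c_0\operatorname{tr}C}.\tag{5}$$

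Here we used $\|C\|_{\rm HS}^2\le\operatorname{tr}C$. Set $\beta=e^{-1/2}/6$ and $\varepsilon=a/20$. Fix an integer $M\ge\max\{96/\beta^2,1/c_0\}$. Then fix a power of two $w\ge2M$ such that

$$M/\sqrt w+(7/8)^{\sqrt w/4}\le\varepsilon.\tag{6}$$

Throughout, $n$ is large. Implicit constants depend only on $a$ and $\ell$, and never on the schedule.

**Lemma A.2.** *There are a constant $\Delta$ and a map $G:\{\pm1\}^n\to\{\pm1\}^{d}$ in which each output depends on at most $\Delta$ inputs and each input affects at most $\Delta$ outputs, such that every randomized circuit $D$ of size at most $e^{an}/2$ satisfies*

$$\Pr[D(G(U_n))=1]\le e^{\varepsilon n}\big(\Pr[D(U_d)=1]+we^{-an}\big).\tag{7}$$

*Proof.* Let $G^0=G_{d/2}\circ\cdots\circ G_{2n}\circ G_n$. Each output depends on at most $\ell'=\ell^{\log_2w}$ inputs, and all stages together use $O(d)$ gates. Replacing one stage at a time by uniform bits shows that $D$ has advantage at most $(\log_2w)e^{-an}$ against $G^0$.

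Put $\Delta=\lceil\ell'w/\varepsilon\rceil$. There are at most $\ell'wn$ input–output dependencies, so at most $\varepsilon n$ inputs affect more than $\Delta$ outputs. Define $G$ by setting those inputs to $+1$. Then $G(U_n)$ has the law of $G^0(U_n)$ conditioned on an event of probability at least $2^{-\varepsilon n}$. This gives (7). ∎

## Appendix B: Regularity Results

*Proof of Lemma 3.4.* Both $s$ and $\tilde s$ depend only on the magnitudes of $u$. Under $\gamma$, the signs are independent and uniform given the magnitudes. Since sine is odd, each of $f$, $f^\sharp$ and $g_z$ has conditional mean one. This proves the first two claims.

**Size and derivatives.** Write $h_j=G_j\circ\tilde s$ and $f_j=1+\frac16h_j\sin u_j$, so that $f=\prod_jf_j$ and $f_j\in[5/6,7/6]$. The function $h_j$ depends on a set $D_j$ of at most $\Delta w$ coordinates. Each coordinate lies in at most $\Delta$ of these sets.

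Hence $\ln f=\sum_j\ln f_j$ has constant depth and $O(d)$ gates, using sums, products, $\tilde b$, $\sin$ and $\ln$. The first two derivatives of each $\ln f_j$ are bounded by a constant, and each coordinate occurs in at most $1+\Delta$ terms. The entries of $\nabla\ln f$ and the absolute row sums of $\nabla^2\ln f$ are therefore bounded. This gives the three displayed bounds in part 1.

**Log-Sobolev inequality.** Take independent pairs $(A_j,\Theta_j)$, with $A_j$ half-normal and $\Theta_j$ independently uniform on $[0,1]$. Set

$$u_j=\begin{cases}A_j&\text{if }\Theta_j\le\frac12\big(1+\frac16h_j(A)\sin A_j\big),\\-A_j&\text{otherwise.}\end{cases}$$

Then $u\sim\pi$. Changing the $i$-th pair affects only the coordinates in $N_i=\{i\}\cup\{j:i\in D_j\}$.

Entropy tensorizes over independent variables. By Jensen's inequality, expected conditional entropy increases when the conditioning is coarsened. Therefore

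$$\operatorname{Ent}_\pi(g^2)\le\sum_i\mathbb E\operatorname{Ent}\big(g^2\mid(A_j,\Theta_j)_{j\ne i}\big)\le\sum_i\mathbb E\operatorname{Ent}\big(g^2\mid u_{N_i^c}\big).$$

Given $u_{N_i^c}$, the law of $u_{N_i}$ is a standard Gaussian reweighted by at most $(1+\Delta)^2$ factors in $[5/6,7/6]$. The Gaussian log-Sobolev inequality and the Holley–Stroock perturbation lemma (Bakry et al., 2014, Chapter 5) bound the $i$-th term by

$$2\,(7/5)^{(1+\Delta)^2}\,\mathbb E_\pi|\nabla_{N_i}g|^2.$$

Each coordinate belongs to at most $1+\Delta w$ of the sets $N_i$. Summing over $i$ completes the proof. ∎

## Appendix C: Linear Observation Results

Write $C=C_R$. Under $P^{\rm ref}$, and hence under any reweighting by a function of $u$,

$$X_R\mid u\sim\mathcal N(Cu,\;C-C^2).\tag{8}$$

The reference process has independent increments. Under any such reweighting, the law of $u$ given $\mathcal F_R$ therefore depends only on $X_R$.

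*Proof of Lemma 3.5.* The case $T=\emptyset$ is trivial. Suppose first that $C\prec I$, and let $\Lambda=C(I-C)^{-1}$. By (8), we may write

$$X_R=(I+\Lambda)^{-1}\Lambda^{1/2}\big(\Lambda^{1/2}u+\xi\big),$$

where $\xi\sim\gamma$ is independent of $u$.

**Step 1: reduction to guessing.** Let $J$ contain the first members of all pairs in the blocks of $T$, and let $J'$ contain their partners. Put $m=|J|=w|T|/2$. Define

$$Y=\Lambda^{1/2}(u_J,0)+\xi.$$

Then $X_R$ is a function of $(Y,u_{J^c})$. Conditioning on this larger collection can only increase the norm in the lemma.

Let $\alpha=b(u_J)$ and $\alpha'=b(u_{J'})$, both in $\{0,1\}^m$. Then $\chi_T(s(u))=(-1)^{\langle\alpha,\alpha'\rangle}$. Under the product law $g_z\gamma$, the vector $u_{J^c}$ is independent of $(\alpha,Y)$, and $\alpha'$ is uniform. Parseval's identity gives

$$\mathbb E\big[\mathbb E[\chi_T(s(u))\mid Y,u_{J^c}]^2\big]=\mathbb E\sum_y\Pr[\alpha=y\mid Y]^2\le\mathbb E\max_y\Pr[\alpha=y\mid Y].$$

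The last expression is the best probability of guessing $\alpha$ from $Y$. The density of $u_J$ relative to the Gaussian is at most $(7/6)^m$. So this probability is at most $(7/6)^mp_*$, where $p_*$ is the best guessing probability when $u_J$ is standard Gaussian.

**Step 2: guessing under the Gaussian.** Write $\Lambda_J$ for the principal submatrix indexed by $J$, and fix $J_0\subseteq J$. By the chain rule, the mutual information between $u_{J\setminus J_0}$ and $Y$ is

$$\frac12\ln\frac{\det(I+\Lambda_J)}{\det(I+\Lambda_{J_0})}.$$

For jointly Gaussian vectors with canonical correlations $\rho_i$, the likelihood ratio of the joint law to the product of the marginals has second moment $\prod_i(1-\rho_i^2)^{-1}$ under the product. This equals the exponential of twice the mutual information.

Under the product of the marginals, any guess of $b(u_{J\setminus J_0})$ succeeds with probability $2^{-m+|J_0|}$. By Cauchy–Schwarz,

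$$p_*^2\le2^{-m+|J_0|}\,\frac{\det(I+\Lambda_J)}{\det(I+\Lambda_{J_0})}.\tag{9}$$

**Step 3: choice of $J_0$.** Let $\lambda_i$ be the eigenvalues of $\Lambda_J$, and put $\theta_i=\lambda_i/(1+\lambda_i)$. Eigenvalue interlacing gives $\sum_i\theta_i\le\operatorname{tr}C=R$. The weighted arithmetic–geometric mean inequality gives

$$\frac{1+\lambda_i/16}{1+\lambda_i}=(1-\theta_i)+\frac{\theta_i}{16}\ge16^{-\theta_i}.$$

Expanding in principal minors, we obtain

$$\begin{aligned}\det(I+\Lambda_J)&\le16^R\det(I+\Lambda_J/16)=16^R\sum_{J_0\subseteq J}16^{-|J_0|}\det\Lambda_{J_0}\\&\le16^R\,(9/8)^m\max_{J_0\subseteq J}\,2^{-|J_0|}\det(I+\Lambda_{J_0}).\end{aligned}$$

Use a maximizing $J_0$ in (9). This gives $p_*\le4^R(3/4)^m$. By Step 1, the squared norm in the lemma is at most $4^R(7/8)^m$, as claimed.

**Step 4: noiseless directions.** For general $C\preceq I$, apply the bound to the observation (8) with $(1-\eta)C$ in place of $C$. Keeping $u$ and the Gaussian noise fixed, these observations converge almost surely as $\eta\downarrow0$. Hence

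$$\big|\mathbb E[\chi_T(s(u))\,\psi(X_R)]\big|\le2^R(7/8)^{m/2}\,\|\psi(X_R)\|_{L^2}$$

for every bounded continuous $\psi$. Such functions are dense in $L^2$, and duality finishes the proof. ∎

*Proof of Proposition 3.6.* Let $\kappa_T=\min\{1,\,2^R(7/8)^{w|T|/4}\}$, which bounds the norm in Lemma 3.5. Since $\min\{1,y\}\le y^{1/\sqrt w}$, condition (6) gives

$$\sum_T\kappa_T\le2^{R/\sqrt w}\big(1+(7/8)^{\sqrt w/4}\big)^n\le e^{\varepsilon n}.$$

Let $dP^\sharp=f^\sharp(u)\,dP^{\rm ref}$. Expand

$$\mathbf 1\{s(u)=\sigma\}=2^{-n}\sum_T\chi_T(\sigma)\chi_T(s(u)).$$

By (4), Cauchy–Schwarz and Jensen's inequality,

$$\begin{aligned}P^\sharp(A)&=2^{-n}\sum_\sigma\sum_T\chi_T(\sigma)\,\mathbb E_{P_{G(\sigma)}}\big[\chi_T(s(u))\mathbf 1_A\big]\\&\le e^{\varepsilon n}\,2^{-n}\sum_\sigma P_{G(\sigma)}(A)^{1/2}\le e^{\varepsilon n}\,\bar P(A)^{1/2}.\end{aligned}$$

It remains to pass from $f^\sharp$ to $f$. Let $N$ count the coordinates with $\tilde b(u_j)\ne b(u_j)$. Each affects one seed bit, and hence at most $\Delta$ factors of (4). Thus

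$$(f/f^\sharp)^2\le(7/5)^{2\Delta N}\le2^{\Delta N}.$$

Under $P^\sharp$, the variable $N$ is binomial with success probability at most $\varepsilon2^{-\Delta}/w$. It follows that $\mathbb E_{P^\sharp}(f/f^\sharp)^2\le(1+\varepsilon/w)^d\le e^{\varepsilon n}$. Cauchy–Schwarz now gives $P(A)\le e^{\varepsilon n}P^\sharp(A)^{1/2}$, and the claim follows. ∎

*Proof of Lemma 3.7.* Put $V(z)=z^\top Cz$. Define

$$B=\big\{x:\ \langle z,x\rangle\ge\beta V(z)/2\ \text{ for some }z\in G(\{\pm1\}^n)\text{ with }V(z)\ge R/3\big\}.$$

Under $P^{\rm ref}$ we have $\langle z,X_R\rangle\sim\mathcal N(0,V(z))$. A union bound gives

$$P^{\rm ref}(X_R\in B)\le2^ne^{-\beta^2R/24}\le e^{-3n}.$$

Under $P_z$, the coordinates of $u$ are independent. Since $|\sin\lambda-\lambda|\le\lambda^2/2$,

$$\mathbb E\,e^{\lambda u_j}=e^{\lambda^2/2}(1+\beta z_j\sin\lambda)\le e^{\beta z_j\lambda+\lambda^2}.$$

Together with (8), this yields

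$$\ln\mathbb E_{P_z}e^{\lambda\langle z,X_R\rangle}\le(\beta\lambda+\lambda^2)V(z).$$

Apply Markov's inequality with $\lambda=-\beta/4$. For every output $z$ of $G$ with $V(z)\ge R/3$, we get

$$P_z(X_R\notin B)\le e^{-\beta^2V(z)/16}\le e^{-2n}.$$

Finally, a circuit of size $\operatorname{poly}(d)$ that stores a rounding of $C$ can accept whenever $V(z)<R/3$ and reject whenever $V(z)\ge R/2$. By (5) and (7),

$$\Pr[V(G(U_n))<R/3]\le e^{\varepsilon n}(2e^{-n}+we^{-an}).$$

Adding the last two bounds proves the lemma. ∎

## Appendix D: Neural Network Lower Bounds

*Proof of Proposition 3.9.* Let $S=e^{c_1d}$, and let $H$ be the log-likelihood ratio of $Q$ on $\mathcal F_R$.

**Simulating $P_z$ from $z$.** Draw $Z\sim\gamma$. Independently for each $j$, set $u_j=Z_j$ with probability $\frac12(1+\frac16z_j\sin Z_j)$, and $u_j=-Z_j$ otherwise. Then $u\sim g_z\gamma$. Draw an independent reference path $X'$, and form the bridge

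$$X_r=X'_r+C_r(u-X'_d).$$

This path has law $P_z$.

We need the path at no more than $S$ times, to accuracy $2^{-S}$. The matrices involved are the $C_r$ and the square roots of their increments. They have norm at most one, so suitable roundings can be stored in the circuit. Gaussian variables can be generated to $p$ bits with $\operatorname{poly}(p)$ gates and failure probability $2^{-p}$. The probability that one of the states has norm above $d$ is at most $S(7/6)^de^{-(d-\sqrt d)^2/2}$.

Hence a randomized circuit of size $\operatorname{poly}(S,d)$ takes $z$ as input and evaluates $H$, to within $1$, on a path drawn from $P_z$. It fails with probability at most $e^{-n}$.

**The test.** Let $D$ accept when the computed value is at least $n-1$. For small $c_1$, its size is at most $e^{an}/2$.

The average of $g_z$ over uniform $z$ is $1$, so the average of $P_z$ is $P^{\rm ref}$. Since $\mathbb E_{P^{\rm ref}}e^H=1$, Markov's inequality gives

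$$\Pr[D(U_d)=1]\le P^{\rm ref}(H\ge n-2)+e^{-n}=O(e^{-n}).$$

On the other hand, $\Pr[D(G(U_n))=1]\ge\bar P(H\ge n)-e^{-n}$. By (7),

$$\bar P(H\ge n)=O(e^{(\varepsilon-a)n}).$$

**The separating event.** Let $E=\{H<n\}\cap\{X_R\in B\}$. Lemma 3.7 gives

$$Q(E)\le e^nP^{\rm ref}(X_R\in B)\le e^{-2n},\qquad \bar P(E^c)=O(e^{(\varepsilon-a)n}).$$

By Proposition 3.6, $P(E^c)=O(e^{(7\varepsilon-a)n/4})$. Since $\varepsilon=a/20$, this is at most $e^{-an/8}$ for large $n$. ∎

*Proof of Theorem 3.1.* Part 1 is contained in Lemma 3.4.

**Part 3.** Consider a sampler of size $S$, with controls $\hat v_k$ at times $r_k$. Insert $R$ into its grid without changing the control. Then

$$H=\sum_{r_k<R}\Big(\langle\hat v_k,X_{r_{k+1}}-X_{r_k}\rangle-\tfrac12|\hat v_k|^2_{C_{r_{k+1}}-C_{r_k}}\Big).$$

On states of norm at most $d$, all node values are at most $2^{\operatorname{poly}(S,d)}$. The same bound holds for their sensitivities to inputs, weights and intermediate rounding. Arithmetic with $\operatorname{poly}(S,d)$ bits therefore evaluates $H$ to within $1$, so $Q$ is $\operatorname{poly}(S,d)$-tractable.

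If $S\le e^{cd}$ with $c$ small enough, Proposition 3.9 applies. It gives

$$\mathrm{TV}(P,Q)\ge1-e^{-an/8}-e^{-2n}.$$

For any laws $\mu,\nu$ and event $A$, data processing gives $\mathrm{KL}(\mu\|\nu)\ge\mu(A)\ln(1/\nu(A))-\ln2$. Applying this to $E$ and to $E^c$, we find that, already on $\mathcal F_R$,

$$\mathrm{KL}(P\|Q)\ge n,\qquad \mathrm{KL}(Q\|P)\ge an/10.\tag{10}$$

Since $n=d/w$, part 3 follows.

**Part 2.** Let $S=e^{cd}$, and define

$$\mathcal E(r)=\mathbb E_P|\hat v_r(X_r)-v_r(X_r)|^2_{\dot C_r},\qquad \mathcal L_R=\frac12\int_0^R\mathcal E(r)\,dr.$$

Put $h=1/(Sd^2)$. By averaging over the offset $\tau\in(0,h]$, we can choose a grid $r_k=\tau+kh$ such that

$$h\sum_{r_k<R}\mathcal E(r_k)\le2\mathcal L_R.$$

In an orthonormal eigenbasis of $\dot C_{r_k}$, clip each coordinate of $\hat v_{r_k}(X_{r_k})$ to $[-K\sqrt d,K\sqrt d]$. Call the result $\tilde v_k$. By (1) we have $|v_r|\le K\sqrt d$, so clipping does not increase the weighted error. It costs $O(d^2)$ extra weights and ensures $|\tilde v_k|\le Kd$.

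Let $Q$ use the control $\tilde v_k$ on $[r_k,r_{k+1})\cap[0,R]$, and zero control elsewhere. This is a sampler of size $\operatorname{poly}(S,d)$. After decreasing $c$, it satisfies (10).

Abbreviate $v_r(X_r)$ to $v_r$. Since $\dot C_r\preceq I$, for $r\in[r_k,r_{k+1})$ we have

$$|\tilde v_k-v_r|^2_{\dot C_r}\le2|\tilde v_k-v_{r_k}|^2_{\dot C_{r_k}}+8K^2d^2\|\dot C_r-\dot C_{r_k}\|_{\rm op}+2|v_r-v_{r_k}|^2.$$

Take expectations and integrate up to time $R$. The contributions are as follows.

- The first term contributes at most $4\mathcal L_R$.
- The second contributes at most $8K^2d^2hS=8K^2$, by the variation bound.
- The third contributes at most $2hK^2d$, because $v_r$ is a martingale bounded by $K\sqrt d$.
- The initial interval $[0,\tau)$ contributes at most $hK^2d$.

On $\mathcal F_R$ we therefore have

$$2n\le2\,\mathrm{KL}(P\|Q)\le4\mathcal L_R+11K^2.$$

Hence $\mathcal L(\hat v)\ge\mathcal L_R\ge d/(3w)$ for large $d$. ∎

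*Proof of Corollary 3.2.* Take $C_r=(r/d)I$ and $c'=c/(2K^2+2)$, with $c$ from Theorem 3.1.

Suppose that at every $r\in[c'd,d/2]$, some network of size $e^{cd}$ approximates $v_r$ with mean squared error below $c'd$. Rational weights suffice, so these networks can be chosen measurably. Use them together with zero control for $r<c'd$. The loss on $[0,d/2]$ is then at most $\frac12c'(K^2+1)d<cd$, contradicting the theorem.

So at some $r\in[c'd,d/2]$, every such network has error at least $c'd$. Set $e^{-2t}=r/d$. By (3), the OU score at time $t$ and the PBM score at time $1-r/d$ are

$$-x+e^{-t}v_r(e^{-t}x)\qquad\text{and}\qquad-(d/r)\,x+v_r(x).$$

Converting a network for either score into a network for $v_r$ costs $O(d)$ weights. It multiplies the squared error by at most $1/c'$. ∎

*Proof of Corollary 3.3.* For integer $k$, let $C_k$ be the projection onto the first $k$ basis vectors, and interpolate linearly. Define

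$$dQ=\frac{d\nu}{d\gamma}(u)\,dP^{\rm ref}.$$

On $\mathcal F_R$, the log-likelihood ratio is the sum of the first $R$ conditional log-densities of $\nu$, minus the $R$-dimensional standard Gaussian log-density. It is a function of $X_R$. Thus $Q$ is $\operatorname{poly}(e^{cd},d)$-tractable, and Proposition 3.9 applies for small $c$.

The laws $P$ and $Q$ have the same conditional distribution given $u$. Hence $\mathrm{TV}(\pi,\nu)=\mathrm{TV}(P,Q)\ge1-e^{-cd}$. ∎
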